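\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Sub-Gaussian Concentration and Entropic Normality
of the Maximum Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a regular one-parameter model, the normalized error of the maximum
likelihood estimator (MLE) is asymptotically Gaussian. Barnes and Dytso
recently showed that, under tail conditions on the score and its derivative,
this error is uniformly sub-Gaussian and its moments converge. They also
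proved convergence in relative entropy, either after Gaussian smoothing or
under a regularity condition on the density of the error. This paper gives a
short, elementary proof of all of these statements. The sub-Gaussian bound
comes from applying Jensen's inequality to the average of the centered score
between the true parameter and the estimate. It needs no preliminary
consistency result, no covering of the parameter set, and no maximal
inequality. The entropic statements all come from one application of Fatou's
lemma. The proof gives an explicit constant for every sample size, and it
replaces the sub-exponential conditions on the derivative of the score by
integrability.
\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent observations with density
$f(x|\theta_0)$, where $\theta_0$ is an unknown real parameter, and let
$\widehat\theta_n$ be the maximum likelihood estimator (MLE). If $I$ is the
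Fisher information at $\theta_0$, the classical central limit theorem (CLT)
says that $Z_n=\sqrt{nI}\,(\widehat\theta_n-\theta_0)$ tends in distribution
to a standard normal variable. Barnes and Dytso \cite{barnes2026} proved three
refinements. The variables $Z_n$ are uniformly sub-Gaussian, so that their
moments converge. After an independent Gaussian is mixed in, they converge in
relative entropy. If their densities are regular enough, the same holds with
no smoothing.

The purpose of this paper is to derive these results from two short
observations. The first is that the estimate can land at normalized distance
$r$ from the truth only if the normalized, centered score has average size at
least a constant times $r$ along the way. Jensen's inequality turns this into
a bound on an exponential moment of $Z_n^2$, using the law of the score at
only one parameter value at a time (Proposition~\ref{prop:jensen}). The second
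is that, in each entropic statement, the densities have a common modulus of
continuity. They are therefore bounded and converge pointwise, and Fatou's
lemma gives convergence in relative entropy (Proposition~\ref{prop:fatou}).

\subsection{Prior Work}
The theorems proved here are those of \cite{barnes2026}. There, concentration
is obtained in three stages: exponential consistency from a finite cover and a
union bound, exponential estimates for the second derivative of the
log-likelihood, and a splitting of every moment over a good and a bad event.
Proposition~\ref{prop:jensen} replaces all three. The smoothed entropic CLT is
deduced there from an entropy inequality of Bobkov, Chistyakov and G\"otze
\cite{bobkov2014}, Parseval's identity, and a moment expansion of the
characteristic function. The smoothing is then removed by Barron's integral
formula \cite{barron1986} in one case and by a further Fourier estimate in the
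other. Proposition~\ref{prop:fatou} replaces these steps. We keep the textbook
Taylor expansion that gives the ordinary CLT.

Exponential tails and convergence of moments for the MLE go back to Ibragimov
and Has'minskii \cite{ibragimov1981}. The closest earlier argument known to us
is Borovkov's scalar version of their method \cite[Ch.~2]{borovkov1998}. It
uses bounds on the Hellinger distance and the Fisher information to estimate a
fractional power of the likelihood ratio and its derivative, and then
integrates to control the supremum of the likelihood ratio away from
$\theta_0$. We also use the fundamental theorem of calculus in place of a
covering, but we need none of these intermediate estimates. We rely instead on
the sub-Gaussian envelope assumed in \cite{barnes2026}, which Borovkov's method
does not require.

Comparing a quadratic drift with a centered fluctuation is the usual starting
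point for M-estimators \cite[Thm.~5.52]{vaart1998}. One normally continues by
cutting the parameter set into shells or balls and bounding a supremum on each
piece by chaining; see \cite{golubev2009} and the recent work
\cite{zekhnini2026}. Those methods also cover vector parameters. We do not
know of an earlier statement of Proposition~\ref{prop:jensen}, but its
ingredients have precedents. Pathwise bounds from integrals of a convex
function appear in the Garsia--Rodemich--Rumsey lemma \cite{garsia1970}, and
weighted sums of local maxima appear in \cite{golubev2009}.

Proposition~\ref{prop:fatou} combines two known ideas, and we claim no novelty
for it. The passage from weak convergence to convergence of equicontinuous
densities is the converse to Scheff\'e's theorem of Boos \cite{boos1985} and
Sweeting \cite{sweeting1986}. For convergence of entropy when the densities
are bounded and a moment is controlled, see \cite{godavarti2004} and
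\cite[Sec.~3]{bobkov2020}. We include the full argument.

\subsection{Outline}
The model and its hypotheses are described in
Section~\ref{sec:preliminaries}. The results are stated in
Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, and
Section~\ref{sec:conclusion} comments on the scope of the method. The appendix
reproves a textbook bound on sub-Gaussian sums in order to fix its constant.

We write $Z$ for a standard normal variable independent of the data, $\phi$
for its density, and $\xrightarrow{d}$ for convergence in distribution. If $Y$
has density $q$, then $D(Y\|Z)=\int q\log(q/\phi)$, with natural logarithms
and $0\log0=0$. A variable $Y$ is sub-Gaussian if $\bbE e^{Y^2/\tau^2}\le2$
for some $\tau>0$. A sequence $Y_n$ is $O(1)$ sub-Gaussian if one $\tau$ works
for every $n$. Equivalently, $\bbE|Y_n|^m\le(C\sqrt m)^m$ for some $C$ and all
$n,m\ge1$ \cite[Prop.~2.5.2]{vershynin2018}.

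\section{Problem Setting and Preliminaries}
\label{sec:preliminaries}
We work in the setting of \cite{barnes2026}. The true parameter $\theta_0$
belongs to a bounded open set $\Theta\subset\bbR$ with closure $K$. The
functions $f(\cdot|\theta)$, $\theta\in K$, are positive probability densities
with respect to a common measure, and distinct parameters give distinct laws.
After a null set of $x$ is discarded, $\theta\mapsto\log f(x|\theta)$ is
continuous on $K$ and twice differentiable on $\Theta$. Its first derivative
is the score $s_\theta(x)$, and its second derivative is $s'_\theta(x)$.
Expectations refer to the true law, and $X$ denotes a generic observation. The
Fisher information $I=-\bbE s'_{\theta_0}(X)$ is assumed to be nonzero.

The estimator $\widehat\theta_n$ is any measurable maximizer over $K$ of
\[
L_n(\theta)=\frac1n\sum_{i=1}^n\log f(X_i|\theta),
\]
and $Z_n=\sqrt{nI}\,(\widehat\theta_n-\theta_0)$. We also put
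\[
\ell_\theta(x)=\log\frac{f(x|\theta)}{f(x|\theta_0)},\qquad
\kappa(\theta)=-\bbE\ell_\theta(X).
\]
Thus $\kappa(\theta)$ is the relative entropy of $f(\cdot|\theta_0)$ with
respect to $f(\cdot|\theta)$, and it is positive for $\theta\ne\theta_0$.

\subsection{Regularity Conditions}

\begin{assumption}[Sub-Gaussian envelope]
\label{ass:envelope}
There are a function $H\ge0$ and a number $\tau>0$ with
$\bbE e^{H(X)^2/\tau^2}\le2$ and
\[
|\ell_\theta(x)-\ell_{\theta'}(x)|\le H(x)|\theta-\theta'|
\]
for all $x$ and all $\theta,\theta'\in K$.
\end{assumption}

\begin{assumption}[Integrable control of the score derivative]
\label{ass:derivative}
There are a function $\bar H\ge0$ and an open interval $\Theta_0$, with
$\theta_0\in\Theta_0\subset\Theta$, such that
\[
|s'_\theta(x)-s'_{\theta_0}(x)|\le\bar H(x)|\theta-\theta_0|
\]
for all $x$ and all $\theta\in\Theta_0$. The variables $s'_{\theta_0}(X)$ and
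$\bar H(X)$ are integrable.
\end{assumption}

\begin{assumption}[Regular density of the error]
\label{ass:density}
For all large $n$, the variable $Z_n$ has a locally absolutely continuous
density $p_n$. In addition, one of the following holds with a finite constant
independent of $n$:
\begin{enumerate}
\item $\int_{\{p_n>0\}}(p_n')^2/p_n\le I_0$ for all large $n$;
\item $|p_n'|\le R$ for all large $n$.
\end{enumerate}
\end{assumption}

\subsection{Remarks on the Conditions}
Assumptions~\ref{ass:envelope} and~\ref{ass:density} are those of
\cite{barnes2026}, with the usual meaning of $p_n'$ made explicit.
Assumption~\ref{ass:derivative} is weaker than its counterpart there, which
imposes the inequality on all of $K$ and asks that $s'_{\theta_0}(X)$ and
$\bar H(X)$ be sub-exponential. The results below therefore contain
Theorems~1 and~2 and Corollary~1 of \cite{barnes2026}.

\subsection{Examples}
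The Pearson type IV location, logistic location, and Cauchy scale families
considered in \cite{barnes2026} satisfy Assumptions~\ref{ass:envelope}
and~\ref{ass:derivative} with constant $H$ and $\bar H$. For an unbounded
envelope, take $f(x|\theta)=\phi(x-\theta)$ and $K=[-1,1]$, with $H(x)=|x|+1$
and $\bar H=0$. Here the MLE is the sample mean clipped to $K$. It has atoms
at $\pm1$, so $D(Z_n\|Z)=\infty$ for every $n$. This is the obstruction,
pointed out in \cite{barnes2026}, that smoothing removes and that
Assumption~\ref{ass:density} excludes.

\section{Main Result}
\label{sec:main}
The three statements appear in the same order as in \cite{barnes2026}. The
first now carries an explicit constant.

\begin{thm}
\label{thm:subgaussian}
Under Assumptions~\ref{ass:envelope} and~\ref{ass:derivative}, the number
\[
c=\inf_{\theta\in K\setminus\{\theta_0\}}
\frac{\kappa(\theta)}{(\theta-\theta_0)^2}
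\]
is positive, and the following hold.
\begin{itemize}
\item The sequence $Z_n$ is $O(1)$ sub-Gaussian. More precisely,
\begin{equation}
\bbE\exp\left(\frac{c^2Z_n^2}{32\tau^2I}\right)\le5
\qquad\text{for all } n\ge1.
\label{eq:main}
\end{equation}
\item We have $Z_n\xrightarrow{d}Z$, and $\bbE|Z_n|^m\to\bbE|Z|^m$ for all
$m\ge1$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
Given in Section~\ref{sec:proof-subgaussian}.
\end{IEEEproof}

\begin{thm}
\label{thm:smoothed}
Let $0<\epsilon<1$ and
$\widetilde Z_n=\sqrt{1-\epsilon}\,Z_n+\sqrt\epsilon\,Z$. Under
Assumptions~\ref{ass:envelope} and~\ref{ass:derivative},
\[
\lim_{n\to\infty}D(\widetilde Z_n\|Z)=0.
\]
\end{thm}
\begin{IEEEproof}
Given in Section~\ref{sec:proof-smoothed}.
\end{IEEEproof}

\begin{cor}
\label{cor:unsmoothed}
Under Assumptions~\ref{ass:envelope}, \ref{ass:derivative}
and~\ref{ass:density},
\[
\lim_{n\to\infty}D(Z_n\|Z)=0.
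\]
\end{cor}
\begin{IEEEproof}
Given in Section~\ref{sec:proof-unsmoothed}.
\end{IEEEproof}

\section{Proofs}
\label{sec:proofs}
Translate the parameter so that $\theta_0=0$. Integrals $\int_0^b$ are
oriented.

\subsection{Proof of Theorem~\ref{thm:subgaussian}}
\label{sec:proof-subgaussian}
The following inequality is the main step. It allows arbitrary dependence
among $U$ and the variables $W(u)$.

\begin{prop}
\label{prop:jensen}
Let $c,\sigma>0$, and let $(W(u))_{u\in\bbR}$ be a jointly measurable process
with $\bbE e^{W(u)^2/\sigma^2}\le2$ for each $u$. If a real random variable
$U$ satisfies
\begin{equation}
cU^2\le\int_0^UW(u)\,\rmd u,
\label{eq:basic}
\end{equation}
then $\bbE e^{aU^2}\le5$, where $a=c^2/(2\sigma^2)$.
\end{prop}

\begin{IEEEproof}
Fix an outcome with $U\ne0$, and let $J$ be the interval between $0$ and $U$.
By \eqref{eq:basic}, the average of $|W|$ over $J$ is at least $c|U|$. The
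function $w\mapsto e^{w^2/\sigma^2}$ is convex and increasing on $[0,\infty)$,
so Jensen's inequality gives
\[
e^{2aU^2}\le\frac1{|U|}\int_Je^{W(u)^2/\sigma^2}\,\rmd u.
\]
Multiply by $|U|e^{-aU^2}$. Since $e^{-aU^2}\le e^{-au^2}$ for $u\in J$,
\[
|U|e^{aU^2}\le\int_{\bbR}e^{-au^2}e^{W(u)^2/\sigma^2}\,\rmd u.
\]
This also holds when $U=0$, and the right side no longer involves $U$. Taking
expectations gives $\bbE[|U|e^{aU^2}]\le2\sqrt{\pi/a}$. For $v\ge0$ we have
$1-e^{-v^2}\le\min(1,v^2)\le v$, and hence $e^{v^2}\le1+ve^{v^2}$. With
$v=\sqrt a\,|U|$, we conclude that $\bbE e^{aU^2}\le1+2\sqrt\pi<5$.
\end{IEEEproof}

\subsubsection{Quadratic Growth}
Taylor's theorem and Assumption~\ref{ass:derivative} give
$|\ell_\theta-\theta s_0-\theta^2s_0'/2|\le\bar H|\theta|^3/2$ for
$\theta\in\Theta_0$. As $|s_0|\le H$, we may take expectations to get
\begin{equation}
\kappa(\theta)=-\theta\,\bbE s_0(X)+\tfrac12I\theta^2+O(|\theta|^3).
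\label{eq:taylor}
\end{equation}
Since $\kappa\ge0$ and $I\ne0$, this forces $\bbE s_0(X)=0$ and $I>0$. The
function $\kappa$ is Lipschitz by Assumption~\ref{ass:envelope} and positive
away from $0$. Hence $\kappa(\theta)/\theta^2$, given the value $I/2$ at $0$,
is continuous and positive on the compact set $K$. Thus $c>0$.

\subsubsection{Sub-Gaussian Concentration}
Extend the score to all $t\in\bbR$ so that
\begin{equation}
|s_t(x)|\le H(x),\qquad
\ell_\theta(x)=\int_0^\theta s_t(x)\,\rmd t\quad(\theta\in K).
\label{eq:ftc}
\end{equation}
If $\Theta$ is an interval, simply put $s_t=0$ outside $\Theta$. For general
$\Theta$, continue $t\mapsto\ell_t(x)$ linearly across the bounded gaps of $K$
and by constants beyond its extremes. The result is $H(x)$-Lipschitz on
$\bbR$, so the jointly measurable function
$s_t=\limsup_{k\to\infty}k(\ell_{t+1/k}-\ell_t)$ satisfies \eqref{eq:ftc}.

Fix $n$, and set $U=\sqrt n\,\widehat\theta_n$ and
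\[
W(u)=\frac1{\sqrt n}\sum_{i=1}^n
\big(s_{u/\sqrt n}(X_i)-\bbE s_{u/\sqrt n}(X)\big).
\]
Because $|s_t|\le H$, the standard bound for sums of independent sub-Gaussian
variables (Appendix~\ref{app:sums}) gives $\bbE e^{W(u)^2/(4\tau)^2}\le2$ for
each $u$. By \eqref{eq:ftc} and Fubini's theorem, for every sample and every
$\theta\in K$,
\[
\int_0^{\sqrt n\,\theta}W(u)\,\rmd u
=n\big(L_n(\theta)-L_n(0)\big)+n\kappa(\theta).
\]
At $\theta=\widehat\theta_n$, the first term on the right is nonnegative and
the second is at least $cU^2$. So \eqref{eq:basic} holds, and
Proposition~\ref{prop:jensen} with $\sigma=4\tau$ gives \eqref{eq:main}.
Dividing the exponent by $3$ lowers the bound to $5^{1/3}<2$, so $Z_n$ is
$O(1)$ sub-Gaussian.

\subsubsection{Convergence in Distribution and in Moments}
This step is classical. We first check that $\bbE s_0(X)^2=I$. Since
$\bbE e^{\ell_\theta(X)}=1$,
\[
\frac{\kappa(\theta)}{\theta^2}
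=\bbE\,\frac{e^{\ell_\theta(X)}-1-\ell_\theta(X)}{\theta^2}.
\]
As $\theta\to0$, the left side tends to $I/2$ by \eqref{eq:taylor}. The
integrand on the right tends to $s_0^2/2$, and for $|\theta|\le1$ it lies
between $0$ and the integrable function $H^2e^H$. Dominated convergence gives
the identity.

By \eqref{eq:main}, $\widehat\theta_n\to0$ in probability. Thus
$\widehat\theta_n\in\Theta_0$ with probability tending to one. On this event
$L_n'(\widehat\theta_n)=0$, so the mean value theorem and
Assumption~\ref{ass:derivative} give
\[
\sqrt n\,L_n'(0)=\sqrt n\,\widehat\theta_n\big(-L_n''(0)+r_n\big),
\]
where $|r_n|\le|\widehat\theta_n|\,n^{-1}\sum_i\bar H(X_i)$. By the law of
large numbers, $-L_n''(0)+r_n\to I$ in probability. By the CLT for sums,
$\sqrt n\,L_n'(0)\xrightarrow{d}\sqrt I\,Z$. Slutsky's theorem now gives
$Z_n\xrightarrow{d}Z$. Finally, \eqref{eq:main} makes the sequence $|Z_n|^m$
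uniformly integrable for each $m\ge1$, so $\bbE|Z_n|^m\to\bbE|Z|^m$.
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:smoothed}}
\label{sec:proof-smoothed}
One criterion handles this theorem and both cases of the corollary.

\begin{prop}
\label{prop:fatou}
Let $Y_n\xrightarrow{d}Z$ and $\bbE Y_n^2\to1$. Suppose that $Y_n$ has a
density $q_n$ with
\[
|q_n(y)-q_n(z)|\le C|y-z|^\alpha\qquad(y,z\in\bbR),
\]
where $C,\alpha>0$ do not depend on $n$. Then $D(Y_n\|Z)\to0$.
\end{prop}

\begin{IEEEproof}
Averaging over $y\in[z,z+h]$ gives
\[
\big|q_n(z)-h^{-1}\bbP(z<Y_n\le z+h)\big|\le Ch^\alpha.
\]
The choice $h=1$ shows that $q_n\le M:=1+C$. Letting $n\to\infty$ and then
$h\downarrow0$ shows that $q_n(z)\to\phi(z)$ for every $z$. Now write
\[
D(Y_n\|Z)=\log(M\sqrt{2\pi})+\tfrac12\bbE Y_n^2-\int q_n\log\frac M{q_n}.
\]
The last integrand is nonnegative, so by Fatou's lemma
\[
\liminf_{n\to\infty}\int q_n\log\frac M{q_n}
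\ge\int\phi\log\frac M\phi=\log(M\sqrt{2\pi})+\tfrac12.
\]
Hence $\limsup_nD(Y_n\|Z)\le0$. Relative entropy is nonnegative, which
completes the proof.
\end{IEEEproof}

By Theorem~\ref{thm:subgaussian} and independence,
$\widetilde Z_n\xrightarrow{d}Z$ and
$\bbE\widetilde Z_n^2=(1-\epsilon)\bbE Z_n^2+\epsilon\to1$. Whether or not
$Z_n$ has a density, $\widetilde Z_n$ has the density
\[
z\mapsto\frac1{\sqrt\epsilon}\,
\bbE\,\phi\left(\frac{z-\sqrt{1-\epsilon}\,Z_n}{\sqrt\epsilon}\right).
\]
This function is $(1/\epsilon)$-Lipschitz because $|\phi'|\le1$. Thus
Proposition~\ref{prop:fatou} applies to $Y_n=\widetilde Z_n$.
\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:unsmoothed}}
\label{sec:proof-unsmoothed}
By Theorem~\ref{thm:subgaussian}, it suffices to check the continuity
condition of Proposition~\ref{prop:fatou} for $p_n$ when $n$ is large. If
$|p_n'|\le R$, it holds with $C=R$ and $\alpha=1$.

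In the Fisher information case, note that $p_n'=0$ almost everywhere on
$\{p_n=0\}$, since each point of this set is a minimum. For $z<y$, the
Cauchy--Schwarz inequality then gives
\begin{equation}
|p_n(y)-p_n(z)|^2\le\Big(\int_z^y|p_n'|\Big)^2\le I_0\int_z^yp_n.
\label{eq:cs}
\end{equation}
The right side is at most $I_0$ and $\inf p_n=0$, so $p_n\le\sqrt{I_0}$.
Substituting this bound into \eqref{eq:cs} gives the condition with
$C=I_0^{3/4}$ and $\alpha=1/2$.
\hfill\IEEEQED

\section{Conclusion}
\label{sec:conclusion}
The results of \cite{barnes2026} follow from the classical CLT together with
Jensen's inequality and Fatou's lemma. Concentration is proved directly at the
scale $n^{-1/2}$, and consistency is a consequence of it.

The concentration step used only three facts: Assumption~\ref{ass:envelope},
the bound $\kappa(\theta)\ge c(\theta-\theta_0)^2$, and the inequality
$\sum_i\ell_{\widehat\theta_n}(X_i)\ge0$. It did not use that $\ell_\theta$ is
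a log-likelihood ratio. For any scalar M-estimator whose criterion, normalized
by $\ell_{\theta_0}=0$, has these three properties, the same lines give
\[
\bbE\exp\left(\frac{c^2n(\widehat\theta_n-\theta_0)^2}{32\tau^2}\right)\le5,
\]
even if the criterion is neither smooth nor concave. The argument does rely on
the parameter being scalar, as it is in \cite{barnes2026}. In higher dimension
the segment from $\theta_0$ to $\widehat\theta_n$ has a random direction, and
Proposition~\ref{prop:jensen} does not apply as it stands.

\begin{thebibliography}{99}

\bibitem{barnes2026}
L.~P. Barnes and A.~Dytso, ``Sub-Gaussian concentration and entropic normality
of the maximum likelihood estimator,'' arXiv:2605.07107, 2026.

\bibitem{bobkov2014}
S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze, ``Berry--Esseen bounds in the
entropic central limit theorem,'' \emph{Probab. Theory Related Fields},
vol.~159, pp.~435--478, 2014.

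\bibitem{barron1986}
A.~R. Barron, ``Entropy and the central limit theorem,'' \emph{Ann. Probab.},
vol.~14, pp.~336--342, 1986.

\bibitem{ibragimov1981}
I.~A. Ibragimov and R.~Z. Has'minskii, \emph{Statistical Estimation:
Asymptotic Theory}. Springer, 1981.

\bibitem{borovkov1998}
A.~A. Borovkov, \emph{Mathematical Statistics}. Gordon and Breach, 1998.

\bibitem{vaart1998}
A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press,
1998.

\bibitem{golubev2009}
Y.~Golubev and V.~Spokoiny, ``Exponential bounds for minimum contrast
estimators,'' \emph{Electron. J. Stat.}, vol.~3, pp.~712--746, 2009.

\bibitem{zekhnini2026}
I.~Zekhnini, P.~Escande, and F.~Iutzeler, ``Finite-sample concentration of the
minimizers of nonconvex empirical risks,'' arXiv:2612.12755, 2026.

\bibitem{garsia1970}
A.~M. Garsia, E.~Rodemich, and H.~Rumsey, Jr., ``A real variable lemma and the
continuity of paths of some Gaussian processes,'' \emph{Indiana Univ. Math.
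J.}, vol.~20, pp.~565--578, 1970.

\bibitem{boos1985}
D.~D. Boos, ``A converse to Scheff\'e's theorem,'' \emph{Ann. Statist.},
vol.~13, pp.~423--427, 1985.

\bibitem{sweeting1986}
T.~J. Sweeting, ``On a converse to Scheff\'e's theorem,'' \emph{Ann.
Statist.}, vol.~14, pp.~1252--1256, 1986.

\bibitem{godavarti2004}
M.~Godavarti and A.~Hero, ``Convergence of differential entropies,''
\emph{IEEE Trans. Inf. Theory}, vol.~50, pp.~171--176, 2004.

\bibitem{bobkov2020}
S.~G. Bobkov and A.~Marsiglietti, ``Entropic CLT for smoothed convolutions and
associated entropy bounds,'' arXiv:1903.03666, 2019.

\bibitem{vershynin2018}
R.~Vershynin, \emph{High-Dimensional Probability}, 1st~ed. Cambridge
University Press, 2018.

\end{thebibliography}

\appendices

\section{Constant for Sub-Gaussian Sums}
\label{app:sums}
Let $\xi,\xi_1,\ldots,\xi_n$ be i.i.d.\ with $\bbE e^{\xi^2/\tau^2}\le2$, and
let $S=n^{-1/2}\sum_i(\xi_i-\bbE\xi)$. We show that
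$\bbE e^{S^2/(4\tau)^2}\le2$. Apart from the value of the constant, this is in
\cite[Sec.~2.6]{vershynin2018}.

Expanding the exponential in the hypothesis gives
$\bbE\xi^{2k}\le k!\,\tau^{2k}$. We use, in turn, Jensen's inequality, the
bound $e^{x-y}\le(e^{2x}+e^{-2y})/2$, this moment bound, and
$(2k)!\ge2^k(k!)^2$. For every real $\lambda$, they give
\begin{align*}
\bbE e^{\lambda(\xi-\bbE\xi)}
&\le\bbE e^{\lambda(\xi-\xi_1)}\le\bbE\cosh(2\lambda\xi)\\
&\le\sum_{k\ge0}\frac{(2\lambda\tau)^{2k}\,k!}{(2k)!}
\le e^{2\lambda^2\tau^2}.
\end{align*}
By independence, $\bbE e^{\lambda S}\le e^{2\lambda^2\tau^2}$. With $Z$
standard normal and independent of $S$, it follows that
\[
\bbE e^{S^2/(16\tau^2)}=\bbE e^{ZS/(\sqrt8\,\tau)}
\le\bbE e^{Z^2/4}=\sqrt2<2.
\]

\end{document}
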